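# An elementary proof of the limit theorem for integrated empirical processes in $L^p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $1\le p<\infty$ and $r\ge1$, Cárcamo characterized the weak convergence in $L^p$ of the $r$-fold integrated empirical process of a positive random variable by several equivalent conditions, one of them membership in a Lorentz space. His proof rests on the central limit theorems for $L^p$-valued random variables, which are different for $p\le2$ and $p>2$. We give a short proof of the whole characterization from the central limit theorem in finite dimensions, with one argument for all $1\le p<\infty$. Sufficiency comes from a binomial moment bound and dominated convergence, and necessity from Fatou's lemma. The proof also covers $0<r<1$, and shows that the process converges as soon as its $L^p$ norm is bounded in probability.

*Keywords:* binomial distribution; integrated Brownian bridge; integrated empirical process; Lorentz spaces; stochastic boundedness

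## 1. Introduction

Stop-loss distances, Zolotarev metrics and many stochastic orders are built from iterated integrals of distribution functions. The large-sample behavior of their plug-in estimators is therefore governed by iterated integrals of the empirical process.

Let $X\ge0$ be a random variable with distribution function $F$ and survival function $S:=1-F$, and let $X_1,X_2,\dots$ be independent copies of $X$. Writing $I_A$ for the indicator of $A$ and $\mathbb B$ for a standard Brownian bridge, we set
$$
\mathbb E_n(t):=\frac1{\sqrt n}\sum_{i=1}^n\big(I_{\{X_i\le t\}}-F(t)\big),\qquad \mathbb B_F(t):=\mathbb B(F(t)),\qquad t\ge0 .
$$
For $r>0$, let
$$
\xi_r(f)(t):=\frac1{\Gamma(r)}\int_t^\infty (x-t)^{r-1}f(x)\,\mathrm dx,\qquad t\ge0. \tag{1}
$$
The *$r$-fold integrated empirical process* is $\mathbb I_n^{[r]}:=\xi_r(\mathbb E_n)$, and its Gaussian counterpart is $\mathbb I_F^{[r]}:=\xi_r(\mathbb B_F)$.

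The main theorem of Cárcamo [4] states that, for $1\le p<\infty$ and $r\ge1$, the process $\mathbb I_n^{[r]}$ converges weakly to $\mathbb I_F^{[r]}$ in $L^p\equiv L^p([0,\infty))$ exactly when
$$
\int_0^\infty t^{pr}S(t)^{p/2}\,\mathrm dt<\infty . \tag{2}
$$
It also gives three further equivalent conditions. Both directions of the proof in [4] use the characterization of the central limit theorem (CLT) in $L^p$ spaces, taken from Araujo and Giné [1] for $p\le2$ and from Pisier and Zinn [12] for $p>2$. Our aim is to prove the full theorem without these results, and also without Donsker's theorem, couplings or compactness criteria.

One of the equivalent conditions is the convergence of $\mathbb E_n$ in a weighted $L^p$ space, a question with a longer history. For the uniform empirical and quantile processes, Csörgő, Horváth and Shao [7] found the exact condition on the weight, working with the weighted Brownian bridge approximations that originate in Csörgő *et al.* [6]. In $L^1$, del Barrio, Giné and Matrán [8] showed that convergence and stochastic boundedness of $\mathbb E_n$ are both equivalent to the integrability of $\sqrt{FS}$.

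The closest methods to ours are those of Grinblat [9] and Cremers and Kadelka [5], who deduce weak convergence in $L^p$ from finite-dimensional convergence and conditions on $p$th moments. Moments alone do not suffice here: when $p>2$, the weighted norm of $\mathbb E_n$ can have an infinite $p$th moment under (2) (see Remark 1). Our main observation is that this obstacle disappears once we discard the small event that some observation exceeds the upper $\delta/n$ quantile. On the remaining event, the $p$th moments at each point $t$ are dominated by a multiple of $S(t)^{p/2}$, which is precisely what (2) makes integrable.

The individual devices are known. Treating the region $S\lesssim1/n$ separately is standard for weighted empirical processes, and Beare and Kaji [2, Lemma 3.4] restrict the sample maximum in the same way to control a quadratic remainder. Our Lemma 2 is a quantitative form of the classical characteristic function proof that tight normalized sums have finite variance (see, e.g., [2, Lemma 2.2]). We integrate it over an event on which the norm is bounded, as in the proof of Jeulin's lemma [11].

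Section 2 contains the conventions and three short lemmas. Section 3 proves the characterization (Theorem 1) and recovers the sufficient condition of [4] for $p=\infty$. Section 4 compares the two proofs.

## 2. Definitions and auxiliary results

From now on, $1\le p<\infty$ and $r>0$ unless we say otherwise. The variable $X$ belongs to the *Lorentz space* $\mathcal L^{a,b}$ if $\int_0^\infty t^{b-1}S(t)^{b/a}\,\mathrm dt<\infty$. Thus (2) means that $X\in\mathcal L^{2(r+1/p),pr+1}$. As in [4], $W^{p,r}$ denotes the space $L^p([0,\infty),t^{pr}\mathrm dt)$.

Let $\mu$ be a Borel measure on $[0,\infty)$ that is finite on bounded sets. A jointly measurable process with almost all paths in $L^p(\mu)$ is a Borel random element of this separable space, because its distance to any fixed function is measurable by Fubini's theorem. We write $\to_{\mathrm w}$ for convergence in distribution. Any assertion of convergence or boundedness in a space includes the requirement that the processes involved are well defined and belong to that space a.s.

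For a real random variable $Y$ with an independent copy $Y'$, we put $\operatorname{Var}Y:=\frac12\mathrm E(Y-Y')^2$. This is the usual variance if $\mathrm EY^2<\infty$, and is infinite otherwise.

The first lemma is a familiar binomial moment bound.

**Lemma 1.** *If $N$ is binomial with parameters $n$ and $d\in[0,1]$, then*
$$
\mathrm E\Big|\frac{N-nd}{\sqrt n}\Big|^p\le C_p\Big(d+\frac1n\Big)^{p/2},\qquad C_p:=2e\,p^p .
$$

**Proof.** Take $\lambda=\pm(nd+1)^{-1/2}$. Since $|\lambda|\le1$, we have $e^\lambda-1-\lambda\le\lambda^2$, so
$$
\mathrm Ee^{\lambda(N-nd)}=e^{-\lambda nd}\big(1+d(e^\lambda-1)\big)^n\le e^{nd(e^\lambda-1-\lambda)}\le e^{nd\lambda^2}\le e .
$$
Now apply $|x|^p\le p^p(e^x+e^{-x})$ to $x=(N-nd)/\sqrt{nd+1}$. □

The second lemma is a lower bound that needs no moment assumption.

**Lemma 2.** *Let $Y_1,Y_2,\dots$ be i.i.d. real random variables with variance $\sigma^2\in[0,\infty]$, and let $Z_n:=(Y_1+\dots+Y_n)/\sqrt n$. For any events $A_n$ with $\mathrm P(A_n)\ge7/8$,*
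$$
\liminf_{n\to\infty}\mathrm E\big(|Z_n|^pI_{A_n}\big)\ge(\sigma/8)^p .
$$

**Proof.** We may assume that $\sigma>0$. Fix $0<s<\sigma$ and put $\varphi_n:=\mathrm E\exp(\mathrm iY_1/(s\sqrt n))$. By Fatou's lemma,
$$
\liminf_{n\to\infty} n\big(1-|\varphi_n|^2\big)=\liminf_{n\to\infty}\mathrm E\Big[n\Big(1-\cos\frac{Y_1-Y_2}{s\sqrt n}\Big)\Big]\ge\frac{\sigma^2}{s^2}>1 .
$$
Hence, for large $n$,
$$
\mathrm E\cos(Z_n/s)\le|\varphi_n|^n\le(1-1/n)^{n/2}\le e^{-1/2}<5/8 .
$$
As $1-\cos x\le\min\{|x|,2\}$, it follows that
$$
\frac38\le\mathrm E\big(1-\cos(Z_n/s)\big)\le\frac1s\,\mathrm E\big(|Z_n|I_{A_n}\big)+\frac28 .
$$
Thus $\mathrm E(|Z_n|I_{A_n})\ge s/8$ for large $n$. Apply Jensen's inequality and let $s\uparrow\sigma$. □

The last lemma is an inequality of Hardy (see [10, Chapter IX]). We include its classical proof.

**Lemma 3.** *There is a constant $K=K(p,r)<\infty$ such that $\|\xi_r(|f|)\|_p\le K\|f\|_{W^{p,r}}$ for all $f\in W^{p,r}$. In particular, $\xi_r:W^{p,r}\to L^p$ is well defined and continuous.*

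**Proof.** For $t>0$, the substitution $x=tu$ gives
$$
\xi_r(|f|)(t)=\frac1{\Gamma(r)}\int_1^\infty(u-1)^{r-1}\,t^r|f(tu)|\,\mathrm du .
$$
The $L^p$ norm of $t\mapsto t^rf(tu)$ is $u^{-r-1/p}\|f\|_{W^{p,r}}$. By Minkowski's integral inequality, we can take $K=\Gamma(r)^{-1}\int_1^\infty(u-1)^{r-1}u^{-r-1/p}\,\mathrm du<\infty$. □

## 3. Weak convergence of the integrated empirical process

### 3.1. The case $1\le p<\infty$

We begin with the empirical process itself. The form of the weight is irrelevant at this stage. Statements of this kind are known (see the Introduction), and our interest is in the proof.

**Proposition 1.** *Let $1\le p<\infty$, and let $\mu$ be a Borel measure on $[0,\infty)$ that is finite on bounded sets. If $\int S^{p/2}\,\mathrm d\mu<\infty$, then $\mathbb E_n\to_{\mathrm w}\mathbb B_F$ in $L^p(\mu)$.*

**Proof.** Write $\|\cdot\|$ for the norm of $L^p(\mu)$. Each path of $\mathbb E_n$ is bounded and equals $\sqrt n\,S$ beyond the largest observation. Since $S^p\le S^{p/2}$, it belongs to $L^p(\mu)$.

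*Discretization.* For $k\in\mathbb N$, define a step function $\pi_kf$ and intervals $J_k(t)$ by
$$
\begin{aligned}
\pi_kf(t)&:=f(\lceil kt\rceil/k), & J_k(t)&:=(t,\lceil kt\rceil/k] &&\text{if } 0\le t\le k,\\
\pi_kf(t)&:=0, & J_k(t)&:=(t,\infty) &&\text{if } t>k.
\end{aligned}
$$
As an element of $L^p(\mu)$, $\pi_kf$ is a continuous linear function of finitely many values of $f$. The multivariate CLT therefore gives, for each $k$,
$$
\pi_k\mathbb E_n\to_{\mathrm w}\pi_k\mathbb B_F\quad\text{in }L^p(\mu). \tag{3}
$$
Put $d_k(t):=\mathrm P(X\in J_k(t))$. Then $0\le d_k\le S$, and $d_k\to0$ pointwise because $F$ is right-continuous. By dominated convergence,
$$
\eta_k:=\int d_k^{p/2}\,\mathrm d\mu\to0\qquad\text{as }k\to\infty .
$$

*The Gaussian error.* The variable $\pi_k\mathbb B_F(t)-\mathbb B_F(t)$ is centered normal with variance $d_k(t)(1-d_k(t))$. If $m_p$ is the $p$th absolute moment of the standard normal law, then
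$$
\mathrm E\|\pi_k\mathbb B_F-\mathbb B_F\|^p\le m_p\eta_k . \tag{4}
$$
In particular, $\mathbb B_F\in L^p(\mu)$ a.s.

*The empirical error.* We have
$$
D_{n,k}(t):=\pi_k\mathbb E_n(t)-\mathbb E_n(t)=\frac{N-nd_k(t)}{\sqrt n},
$$
where $N:=\#\{i\le n:X_i\in J_k(t)\}$ is binomial with parameters $n$ and $d_k(t)$. Fix $0<\delta<1$, and let
$$
q_n:=\min\{t\ge0:nS(t)\le\delta\},\qquad A_n:=\Big\{\max_{i\le n}X_i\le q_n\Big\}.
$$
The minimum exists by right-continuity, and $\mathrm P(A_n^c)\le nS(q_n)\le\delta$. We claim that, for all $t\ge0$,
$$
\mathrm E\big(|D_{n,k}(t)|^pI_{A_n}\big)\le C_p\Big(d_k(t)+\min\Big\{\frac1n,\frac{S(t)}\delta\Big\}\Big)^{p/2}. \tag{5}
$$
If $t<q_n$, the minimum in (5) equals $1/n$, and Lemma 1 applies. If $t\ge q_n$, then $N=0$ on $A_n$ and $nd_k(t)\le nS(t)<1$. So on $A_n$ we have $D_{n,k}(t)^2=nd_k(t)^2\le d_k(t)$. This proves (5).

The right-hand side of (5) is at most $C_p(1+1/\delta)^{p/2}S(t)^{p/2}$, and it tends to $C_pd_k(t)^{p/2}$ as $n\to\infty$. By Markov's inequality and dominated convergence, for every $\varepsilon>0$,
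$$
\limsup_{n\to\infty}\mathrm P\big(\|D_{n,k}\|>\varepsilon\big)\le\delta+C_p\varepsilon^{-p}\eta_k . \tag{6}
$$

*Conclusion.* Let $h:L^p(\mu)\to[0,1]$ be $1$-Lipschitz. From (3), (4) and (6),
$$
\limsup_{n\to\infty}\big|\mathrm Eh(\mathbb E_n)-\mathrm Eh(\mathbb B_F)\big|\le\varepsilon+\delta+C_p\varepsilon^{-p}\eta_k+(m_p\eta_k)^{1/p}.
$$
Let $k\to\infty$, and then $\varepsilon,\delta\to0$. Bounded Lipschitz functions determine weak convergence, so the result follows. (This last step is the usual approximation argument; compare Billingsley [3, Theorem 3.2].) □

For $r\ge1$, the next statement without (f) is Theorem 1 of [4].

**Theorem 1.** *Let $X\ge0$, $1\le p<\infty$ and $r>0$. The following conditions are equivalent.*

(a) $X\in\mathcal L^{2(r+1/p),pr+1}$.

(b) $\mathbb E_n\to_{\mathrm w}\mathbb B_F$ *in* $W^{p,r}$.

(c) $\mathbb I_n^{[r]}\to_{\mathrm w}\mathbb I_F^{[r]}$ *in* $L^p$.

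(d) $\int_0^\infty\big(\operatorname{Var}(X-t)_+^r\big)^{p/2}\,\mathrm dt<\infty$.

(e) $\int_0^\infty\big(\mathrm E(X-t)_+^{2r}\big)^{p/2}\,\mathrm dt<\infty$.

(f) *The sequence $\|\mathbb I_n^{[r]}\|_p$ is bounded in probability.*

*When they hold, $\mathbb I_F^{[r]}$ is a centered Gaussian process.*

**Proof.** We follow the cycle (a) ⇒ (b) ⇒ (c) ⇒ (f) ⇒ (d) ⇒ (e) ⇒ (a).

The implication (a) ⇒ (b) is Proposition 1 with $\mathrm d\mu=t^{pr}\mathrm dt$. The implications (b) ⇒ (c) ⇒ (f) follow from the continuous mapping theorem, applied first to $\xi_r$ (Lemma 3) and then to the norm.

(f) ⇒ (d). Since $\mathbb E_n=\sqrt n\,S$ beyond the largest observation, the existence of $\mathbb I_n^{[r]}$ forces $\int_1^\infty x^{r-1}S(x)\,\mathrm dx<\infty$, that is, $\mathrm EX^r<\infty$. Integrating $\mathbb E_n(x)=n^{-1/2}\sum_{i\le n}(S(x)-I_{\{X_i>x\}})$ term by term, we get
$$
\Gamma(r+1)\,\mathbb I_n^{[r]}(t)=\frac1{\sqrt n}\sum_{i=1}^n\big(\mathrm E(X-t)_+^r-(X_i-t)_+^r\big),\qquad t\ge0. \tag{7}
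$$
Choose $M<\infty$ so that each event $B_n:=\{\|\mathbb I_n^{[r]}\|_p\le M\}$ has probability at least $7/8$. Fubini's theorem, Fatou's lemma and Lemma 2, applied to (7) at each $t$, give
$$
M^p\ge\liminf_{n\to\infty}\int_0^\infty\mathrm E\big(|\mathbb I_n^{[r]}(t)|^pI_{B_n}\big)\,\mathrm dt\ge\frac1{(8\Gamma(r+1))^{p}}\int_0^\infty\big(\operatorname{Var}(X-t)_+^r\big)^{p/2}\,\mathrm dt .
$$

(d) ⇒ (e). Let $Y:=(X-t)_+^r$, so that $\mathrm P(Y=0)=F(t)$, and let $Y'$ be an independent copy. Taking expectations in $(Y-Y')^2\ge Y^2I_{\{Y'=0\}}+(Y')^2I_{\{Y=0\}}$ yields
$$
\operatorname{Var}(X-t)_+^r\ge F(t)\,\mathrm E(X-t)_+^{2r}. \tag{8}
$$
Fix $t_0\ge0$ with $F(t_0)>0$. By (8), the part of the integral in (e) over $[t_0,\infty)$ is finite. In particular, $\mathrm E(X-t)_+^{2r}<\infty$ for some $t$. Hence $\mathrm EX^{2r}<\infty$, and the integrand is bounded on $[0,t_0]$.

(e) ⇒ (a). As in [4], use Markov's inequality in the form $t^{2r}S(2t)\le\mathrm E(X-t)_+^{2r}$. Raising to the power $p/2$ and integrating gives (2).

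It remains to prove the last assertion. Condition (a) says that $\sqrt S\in W^{p,r}$. By Lemma 3, $\xi_r(\sqrt S)(t)$ is finite for some $t$. Thus $\int_1^\infty x^{r-1}\sqrt{S(x)}\,\mathrm dx<\infty$, and $\xi_r(\sqrt S)(t)$ is finite for every $t\ge0$. Since $\mathbb B_F$ has bounded paths and $\mathrm E|\mathbb B_F(x)|\le\sqrt{S(x)}$, almost surely the integral defining $\mathbb I_F^{[r]}(t)$ converges absolutely for all $t$. With $\pi_k$ and $d_k$ as above, dominated convergence gives
$$
\mathrm E\big|\mathbb I_F^{[r]}(t)-\xi_r(\pi_k\mathbb B_F)(t)\big|\le\xi_r\big(\sqrt{d_k}\big)(t)\to0,\qquad t\ge0 .
$$
Each $\xi_r(\pi_k\mathbb B_F)(t)$ is a linear combination of finitely many values of $\mathbb B$. The finite-dimensional distributions of $\mathbb I_F^{[r]}$ are therefore limits of centered Gaussian laws, and so are centered Gaussian. □

**Remark 1.** For $p\le2$, Jensen's inequality gives $\mathrm E|D_{n,k}(t)|^p\le d_k(t)^{p/2}$, so Proposition 1 needs neither Lemma 1 nor the events $A_n$. For $p>2$, the indicator in (5) cannot be dropped. Indeed, $|\mathbb E_n(t)|\ge1/(2\sqrt n)$ whenever $X_1>t$ and $nS(t)\le1/2$. Hence $\mathrm E|\mathbb E_n(t)|^p\ge(2\sqrt n)^{-p}S(t)$ for large $t$. If $S(t)=t^{-(pr+1)}$ for $t\ge1$, then (a) holds, but $\mathrm E\|\mathbb E_n\|_{W^{p,r}}^p=\infty$ for every $n$.

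### 3.2. The case $p=\infty$

Proposition 1 also yields Theorem 2 of [4], which is proved there by a separate asymptotic tightness argument.

**Corollary 1.** *If $r\ge1$ and $X\in\mathcal L^{2r,r}$, then $\mathbb I_n^{[r]}\to_{\mathrm w}\mathbb I_F^{[r]}$ in $L^\infty$.*

**Proof.** Let $\mathrm d\mu=x^{r-1}\mathrm dx$. The hypothesis says that $\int\sqrt S\,\mathrm d\mu<\infty$, so $\mathbb E_n\to_{\mathrm w}\mathbb B_F$ in $L^1(\mu)$. Since $(x-t)^{r-1}\le x^{r-1}$ for $0\le t<x$, we have $\|\xi_r(f)\|_\infty\le\|f\|_{L^1(\mu)}/\Gamma(r)$. The continuous mapping theorem finishes the proof. □

**Remark 2.** Corollary 1 gives only a sufficient condition. For $r=1$, Beare and Kaji [2, Theorem 2.3] show that weak convergence in the uniform norm to a Gaussian limit holds exactly when $\mathrm EX^2<\infty$.

## 4. Concluding remarks

Besides elementary integration theory, the proof of Theorem 1 uses only the CLT for bounded i.i.d. random vectors and the portmanteau and continuous mapping theorems. It shares two steps with [4]: Hardy's inequality for (b) ⇒ (c), and Markov's inequality for (e) ⇒ (a). The other three steps are replaced as follows.

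*From (a) to (b).* The argument in [4] invokes two Banach space CLTs and, for $p>2$, verifies a tail condition on the norm of the summands. Here the pointwise bound (5) does this work for every $1\le p<\infty$.

*From (c) to (d).* The argument in [4] invokes the necessity part of those CLTs. Here we integrate the one-dimensional Lemma 2. No property of the limit process is used, which is why (f) joins the list of equivalent conditions.

*From (d) to (e).* The argument in [4] differentiates the variance when $r=1$. When $r>1$, it uses a shifted moment estimate, with a further split at $p=2$. Inequality (8) covers all these cases at once.
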